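\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Pscr}{\mathcal{P}}
\newcommand{\Iscr}{\mathcal{I}}
\newcommand{\Jscr}{\mathcal{J}}
\newcommand{\Bscr}{\mathcal{B}}
\newcommand{\Tscr}{\mathcal{T}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\cur}{\mathsf{cur}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\tv}{\mathsf{tt}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etal}{\emph{et al.}}

\title{Verifying Cyber-Physical Security Protocols with Restricted Intruder
Locations:\\ How Many Timed Intruders Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nigam, Talcott and Urquiza showed that a Cyber-Physical Security Protocol with
$n$ participants can be verified against $n$ Timed Intruders, one at the
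location of each participant. Many protocols, however, assume that intruders
cannot come this close. We determine how many intruders are needed when their
locations are restricted. As in the original model, agents are static, and
intruders share their keys and compute instantaneously. If the restriction is a
minimum delay to and from each participant, and delays may be asymmetric, then
at most $n$ intruders suffice, and we give the exact optimum for every instance.
If intruders must occupy given sites of a metric space, no finite set need
suffice, so we let signals travel $s$ times faster in the analysis. The
worst-case number of intruders is then exactly $n$ for $s\geq 7/3$,
$\Theta(n^2)$ for $2\leq s<7/3$, and $2^{\Theta(n)}$ for each fixed $1<s<2$. In
Euclidean space of fixed dimension $\ell\geq2$, with $n>\ell$ and
$1<s=1+\eps\leq 2$, it is $\Theta(n/\eps^{\ell-1})$.
\end{abstract}

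\section{Introduction}

Automated protocol verification depends on being able to fix the adversary
before the search for attacks begins. In the Dolev-Yao setting this is easy,
since one intruder can do whatever a coalition can~\cite{cervesato}. For
Cyber-Physical Security Protocols (CPSP), whose participants measure how long
messages take to arrive, an intruder has a location, and its power depends on
that location. Nigam, Talcott and Urquiza~\cite{ntu} proved that the adversary
can still be fixed in advance. Whatever the participants can observe with
arbitrarily many Timed Intruders, they can also observe with one Timed Intruder
at distance zero from each participant.

This placement is one that many CPSP exclude by assumption. Consider a verifier
$V$ that accepts an answer from a prover $P$ only if it arrives promptly:
\[
\begin{array}{l}
V\longrightarrow P: c\\
P\longrightarrow V: \enc(c,\pk(V))
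\end{array}
\]
If intruders are known to be far from $V$, a prompt answer cannot be theirs. An
intruder placed on top of $V$ produces it at once, and the analysis reports an
attack that cannot happen. Restrictions on where intruders may be occur in the
definition of distance hijacking~\cite{cremers}, in position
verification~\cite{cgmo}, and in protocols based on the distant-attacker
assumption~\cite{eve}.

We therefore ask: \emph{How many intruders does verification need when they may
only be placed where the scenario allows?} We use the model of~\cite{ntu}, with
static agents and with intruders that share their keys and compute
instantaneously. As there, the placement must work for all protocols and any
number of sessions.

Our first contribution concerns \emph{guards}, which prescribe for each of the
$n$ participants a minimum delay to and from every intruder. As in~\cite{ntu},
delays obey the triangle inequality but need not be symmetric. We prove that the
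least number of intruders that respect the guard and are complete for
verification equals the number of distinct columns, up to additive constants, of
an explicit $n\times n$ matrix (Theorem~\ref{thm:guard}). This number is at most
$n$ and can be $1$. For the zero guard we recover the theorem of~\cite{ntu}, and
we find that its bound is optimal exactly when no two participants share a
location.

Our second contribution concerns intruders that must occupy actual points, taken
from a given set of \emph{sites} in a metric space. Here exact completeness can
be impossible. For three participants in the plane, each surrounded by an
intruder-free disc, there may be no finite complete set. We call a set of sites
\emph{$s$-complete} if intruders on these sites reproduce every execution once
signals travel $s$ times faster. We call $s$ the \emph{stretch}. A protocol with
no attack in that analysis has none in the real environment. The worst-case size
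of a smallest $s$-complete set is as follows (Theorems~\ref{thm:metric}
and~\ref{thm:euclid}).
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Space & Stretch & Intruders\\
\midrule
metric & $s\geq 7/3$ & exactly $n$\\
metric & $2\leq s<7/3$ & $\Theta(n^2)$\\
metric & fixed $1<s<2$ & $2^{\Theta(n)}$\\
$\RR^\ell$, fixed $\ell\geq2$, $n>\ell$ & $s=1+\eps$, $0<\eps\leq1$ &
$\Theta(n/\eps^{\ell-1})$\\
$\RR^\ell$, $\ell\geq2$, $n>\ell$ & $s=1$ & infinitely many\\
\bottomrule
\end{tabular}
\end{center}
All placements are explicit. The lower bounds use protocols that refer to the
global clock, which the language of~\cite{ntu} allows.

Section~\ref{sec:language} recalls Timed Protocols and Timed Bundles.
Section~\ref{sec:intruder} describes Timed Intruders and the two kinds of
restriction. Section~\ref{sec:completeness} states the completeness problems and
solves them. Section~\ref{sec:examples} gives examples, and
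Section~\ref{sec:related} discusses related and future work.

\section{Timed Protocols and Timed Bundles}
\label{sec:language}

We recall the parts of the model of~\cite{ntu} that we need. It is a timed
version of Strand Spaces~\cite{strands}.

\paragraph{Syntax.}
Messages are built from constants and variables using keys $\pk(p)$ and
$\mathsf{sk}(p)$, encryption $\enc(m,k)$ and tuples $\{m_1,\ldots,m_j\}$. A role
is a program made of the commands $\new~v$ (create a fresh constant), $+m$
(output), $-m$ (input) and conditionals. Outputs, inputs and conditionals may
carry a time constraint, written after the symbol $\#$. A time constraint
compares arithmetic expressions over real numbers and time variables, where the
variable $\cur$ is the global time of the command. A \emph{strand} is a ground
instance of a role together with the agent who runs it.

\paragraph{Network Topology.}
The agents are a set $\Pscr$ of $n\geq1$ participants and a set $\Iscr$ of
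intruders. A \emph{topology} on $\Pscr\cup\Iscr$ assigns a real delay
$\td(a,b)\geq0$ to each ordered pair of agents, so that\footnote{The condition
$\td(a,a)=0$ is optional in~\cite{ntu}. The solution given there satisfies the
triangle inequality only when it holds.}
\[
\td(a,a)=0,\qquad \td(a,c)\leq\td(a,b)+\td(b,c).
\]
Symmetry is not required. For any delay function we abbreviate the delay from
$p$ to $q$ by way of $x$ as
\[
\td(p,x,q)=\td(p,x)+\td(x,q).
\]

\begin{definition}
A \emph{Timed Bundle} over $\td$ is a finite acyclic graph with edges of two
kinds, $\Rightarrow$ and $\rightarrow$. Each node is a command of a strand and
is stamped with a time variable. The following conditions must hold.
\begin{enumerate}
\item[(B1)] The nodes of each strand form an initial part of a run of its role,
in which each conditional takes the branch selected by its test. The edges
$\Rightarrow$ join consecutive nodes of a strand.
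\item[(B2)] Each edge $\rightarrow$ leads from an output $+m$ to an input $-m$.
Each input has exactly one such incoming edge. An output may have any number of
outgoing ones.
\item[(B3)] If there is a node $\new~c$, every node containing $c$ is reachable
from it.
\item[(B4)] There is a \emph{model}, that is, an assignment $\sigma$ of real
numbers to the time variables with the following properties, where $\sigma(u)$
is the value of the stamp of node $u$. The time constraint of each node $u$
holds with $\cur=\sigma(u)$. If $u\Rightarrow v$, then
$\sigma(v)\geq\sigma(u)$. If $u\rightarrow v$, where $u$ belongs to agent $a$
and $v$ to agent $b$, then $\sigma(v)\geq\sigma(u)+\td(a,b)$.
\end{enumerate}
\end{definition}

\section{Timed Intruders with Restricted Locations}
\label{sec:intruder}

A Timed Intruder may run any number of the following strands~\cite{ntu}. Here
$K_P$ is a fixed set of keys that is common to all intruders and contains all
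public keys, and $m\cdot m'$ is the concatenation of two tuples. A message is
identified with its singleton tuple.
\begin{center}
\begin{tabular}{l@{\quad}l@{\qquad}l@{\quad}l}
Text & $+t$ ($t$ a text constant) & Key & $+k$ ($k\in K_P$)\\
Flushing & $-m$ & Forward & $-m,\ +m$\\
Concatenation & $-m,\ -m',\ +m\cdot m'$ & Decomposing & $-m\cdot m',\ +m,\ +m'$\\
Encryption & $-k,\ -m,\ +\enc(m,k)$ & Decryption & $-k^{-1},\ -\enc(m,k),\ +m$
\end{tabular}
\end{center}
These strands carry no time constraints and share no time variables with the
strands of participants. All intruders have the same strands, so they differ
only in their delays. We restrict these delays in two ways.

\begin{definition}[Guard]
Let $d$ be a topology on $\Pscr$. A \emph{guard} is a pair of functions
$\alpha,\beta:\Pscr\to\RR_{\geq0}$. A topology $\td$ on $\Pscr\cup\Iscr$ is
\emph{admissible} if it extends $d$ and
\[
\td(p,x)\geq\alpha(p),\qquad \td(x,p)\geq\beta(p)\qquad
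\text{for all $p\in\Pscr$ and $x\in\Iscr$.}
\]
\end{definition}

\begin{definition}[Environment]
An \emph{environment} consists of a metric space $(E,d)$, a point of $E$ for
each participant, and a non-empty set $X\subseteq E$ of \emph{sites} whose
closed bounded subsets are compact. Intruders may be located only at sites. The
delay between two agents is the distance between their points, and is also
written $d$. Several agents may share a point.
\end{definition}

For instance, $X$ may be any non-empty finite set, or any non-empty closed
subset of $\RR^\ell$. Compactness is used only to ensure that the minima chosen
below are attained.

\section{Timed Intruder Completeness with Restricted Locations}
\label{sec:completeness}

Following~\cite{ntu}, we compare bundles by what the participants observe.

\begin{definition}
A participant's output $u$ is a \emph{source} of a participant's input $v$ if
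there is a path from $u$ to $v$ that ends with an edge $\rightarrow$ and whose
inner nodes, if any, all belong to intruders. The \emph{restriction} of a bundle
to $\Pscr$ consists of the participants' nodes, the edges $\Rightarrow$ between
them, and an edge to each input from each of its sources. Two bundles, possibly
over different topologies, are \emph{equivalent} if their restrictions are
identical.\footnote{In~\cite{ntu} sources are described as maximal predecessors
among the participants' nodes. One may read this as discarding a source that
precedes another. Our results hold under that reading too:
Lemma~\ref{lem:move} preserves reachability between participants' nodes, and the
sources in Lemma~\ref{lem:test} are pairwise incomparable.}
\end{definition}

As in~\cite{ntu}, whether a bundle is an attack is taken to depend only on its
restriction. The next three lemmas reduce the comparison of two sets of
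intruders to the following condition on delays.

\begin{definition}
Let $\td$ be a topology on $\Pscr\cup\Iscr$ and $\td'$ a topology on
$\Pscr\cup\Jscr$. We say that $\td'$ \emph{covers} $\td$ if for every
$x\in\Iscr$ and $q\in\Pscr$ there is $y\in\Jscr$ such that
\begin{equation}
\td'(p,y,q)\leq\td(p,x,q)\qquad\text{for all }p\in\Pscr.
\label{eq:cover}
\end{equation}
\end{definition}

The order of the quantifiers matters. The intruder $y$ may depend on the
receiver $q$. It may not depend on the sender $p$, because one message can
combine material from several senders.

\begin{lemma}
\label{lem:path}
Let $\sigma$ be a model of a bundle over $\td$. If a path from a node $u$ of $p$
to a node $v$ of $q$ contains a node of $x$, then
$\sigma(v)\geq\sigma(u)+\td(p,x,q)$.
\end{lemma}

\begin{proof}
Along an edge of either kind from a node of $a$ to a node of $b$, time increases
by at least $\td(a,b)$. Sum these inequalities, and apply the triangle
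inequality separately before and after the node of $x$.\qed
\end{proof}

\begin{lemma}
\label{lem:move}
Suppose that $\td'$ covers $\td$ and that $\td'(p,q)\leq\td(p,q)$ for all
$p,q\in\Pscr$. Then every bundle $\Bscr$ over $\td$ is equivalent to a bundle
$\Bscr'$ over $\td'$. Moreover, each model of $\Bscr$ agrees with some model of
$\Bscr'$ on all time variables of the participants.
\end{lemma}

\begin{proof}
We give each input its own copy of the computation that produced it. Let $v$ be
an input of a participant $q$ whose incoming edge $w\rightarrow v$ starts at a
node of an intruder $x$. Choose $y_v\in\Jscr$ satisfying~(\ref{eq:cover}) for
$x$ and $q$. Let $A_v$ consist of $w$ and all intruder nodes from which $w$ is
reachable through intruder nodes only. The set $A_v$ is closed under
$\Rightarrow$-predecessors. The edges entering it from outside start exactly at
the sources of $v$.

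To obtain $\Bscr'$, delete all intruder nodes from $\Bscr$. Then, for each $v$
as above, add a separate copy of $A_v$, run by $y_v$ on new strands with new
time variables. Copy also the edges inside $A_v$, the edges entering $A_v$, and
the edge $w\rightarrow v$. The copied strands are available to $y_v$, since all
intruders have the same strands.

Conditions (B1) and (B2) hold by construction, and each participant's input
keeps its sources. Mapping copies to their originals sends paths of $\Bscr'$ to
paths of $\Bscr$, so $\Bscr'$ is acyclic. For (B3), a path of $\Bscr$ between
participants' nodes splits into edges $\Rightarrow$ and steps from a source to
an input. Hence reachability between these nodes is preserved. A path of $\Bscr$
from a participant's node to a node of $A_v$ stays in $A_v$ after its last
participant node, and this final part has been copied. So (B3) holds.

For (B4), let $\sigma$ be a model of $\Bscr$, and keep its values on the
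participants' variables. All tests and time constraints of the participants keep
their truth values. Edges between participants remain satisfied, because
$\td'\leq\td$ on $\Pscr$. Give every node in the copy of $A_v$ the time
\[
\tau_v=\sigma(v)-\td'(y_v,q).
\]
This satisfies the edge into $v$. It satisfies the edges inside the copy, since
$\td'(y_v,y_v)=0$. Finally, suppose an edge enters the copy from a node $u$ of a
participant $p$. In $\Bscr$ there is a path from $u$ to $v$ through $w$. By
Lemma~\ref{lem:path} and~(\ref{eq:cover}),
\[
\sigma(v)\geq\sigma(u)+\td(p,x,q)\geq\sigma(u)+\td'(p,y_v)+\td'(y_v,q).
\]
Thus $\tau_v\geq\sigma(u)+\td'(p,y_v)$, as required.\qed
\end{proof}

\begin{lemma}
\label{lem:test}
Let $\td$ be a topology on $\Pscr\cup\Iscr$ with $\Iscr$ finite. There is a
bundle $\Tscr$ over $\td$ such that, for every topology $\td'$ on a set
$\Pscr\cup\Jscr$, if $\Tscr$ is equivalent to a bundle over $\td'$, then $\td'$
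covers $\td$.
\end{lemma}

\begin{proof}
Write $\Pscr=\{p_1,\ldots,p_n\}$, and let $L$ be an upper bound on all values
$\td(p,x,q)$. The bundle $\Tscr$ has one component for each pair
$(x,q)\in\Iscr\times\Pscr$, with its own fresh constants $c_1,\ldots,c_n$. In
this component each $p_i$ runs
\[
(\new~c_i),\ (+c_i~\#~\cur=L-\td(p_i,x,q)),
\]
and $q$ also runs a strand consisting of the single node
\[
v=(-\enc(\{c_1,\ldots,c_n\},\pk(q))~\#~\cur\leq L).
\]
The intruder $x$ receives the constants, concatenates them, encrypts the result
and sends it to $v$. We get a model by giving $v$ the time $L$, all nodes of $x$
the time $L-\td(x,q)$, and both nodes of the $i$-th sending strand the time
$L-\td(p_i,x,q)$.

Consider an equivalent bundle over $\td'$. No participant outputs the message
received at $v$, so the only edge into $v$ starts at a node of some
$y\in\Jscr$. Each output $+c_i$ is a source of $v$, and its path to $v$ passes
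through this node. Lemma~\ref{lem:path} gives
$L\geq L-\td(p_i,x,q)+\td'(p_i,y,q)$ for every $i$, which
is~(\ref{eq:cover}).\qed
\end{proof}

We can now state our two problems.

\paragraph{Guarded Completeness Problem:}
\begin{quote}
Given a topology $d$ on $\Pscr$ and a guard, find a set $\Jscr$ of intruders and
an admissible topology $\td'$ on $\Pscr\cup\Jscr$ such that every bundle over an
admissible topology, with any set of intruders, is equivalent to a bundle over
$\td'$. How small can $\Jscr$ be?
\end{quote}
For $\alpha=\beta=0$, finding such a $\td'$ is the Timed Intruder Completeness
Problem of~\cite{ntu}.

\paragraph{Located Completeness Problem:}
\begin{quote}
Given an environment and $s\geq1$, call $Y\subseteq X$ \emph{$s$-complete} if
every bundle with delays $d$ and intruders anywhere in $X$ is equivalent to a
bundle with delays $d/s$ and one intruder at each site of $Y$. How small can $Y$
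be?
\end{quote}
Suppose a protocol is analysed with an $s$-complete set and delays $d/s$. If it
has no attack there, then no coalition located in $X$ has an attack. If it has
one, that attack uses only permitted sites, and can be carried out in the same
environment with signals that are $s$ times faster.

\subsection{Completeness Proof for Guards}

A guard around one participant also protects its neighbours. To account for
this, put
\[
\bar\alpha(p)=\max_{u\in\Pscr}\,(\alpha(u)-d(u,p)),\qquad
\bar\beta(q)=\max_{u\in\Pscr}\,(\beta(u)-d(q,u)),
\]
so that $\bar\alpha\geq\alpha$ and $\bar\beta\geq\beta$. Define the matrix
\begin{equation}
D(p,q)=\max\{\,d(p,q),\ \bar\alpha(p)+\bar\beta(q)\,\}\qquad(p,q\in\Pscr).
\label{eq:D}
\end{equation}
Let $x$ be an intruder in an admissible topology $\td$. The triangle inequality
gives $\td(p,x)\geq\td(u,x)-d(u,p)$ and $\td(x,q)\geq\td(x,u)-d(q,u)$ for all
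$u\in\Pscr$. Hence $\td(p,x)\geq\bar\alpha(p)$ and $\td(x,q)\geq\bar\beta(q)$,
and so
\begin{equation}
\td(p,x,q)\geq D(p,q).
\label{eq:lower}
\end{equation}
The triangle inequality also gives $\bar\alpha(p)\leq d(p,p')+\bar\alpha(p')$,
and therefore
\begin{equation}
D(p,q)\leq d(p,p')+D(p',q).
\label{eq:lip}
\end{equation}
Write $q\sim q'$ if $D(p,q)-D(p,q')$ does not depend on $p$. Let $\kappa$ be the
number of classes of this equivalence relation.

\paragraph{A Solution for the Guarded Completeness Problem:}
We use one intruder $y_C$ for each class $C$. The functions
$p\mapsto D(p,q)-\bar\beta(q)$, for $q\in C$, differ by constants. Let $f_C$ be
the least of them. Then $f_C\geq\bar\alpha$, and each $q\in C$ has a number
$e(q)\geq\bar\beta(q)$ with
\[
D(p,q)=f_C(p)+e(q)\qquad\text{for all }p\in\Pscr.
\]
For $u\in\Pscr$ put $g_C(u)=\min_{q\in C}\,(e(q)+d(q,u))$. Form a directed graph
with the following arcs, for all $p,u\in\Pscr$ and all classes $C$:
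\[
(p,u)\text{ of length }d(p,u),\quad
(p,y_C)\text{ of length }f_C(p),\quad
(y_C,u)\text{ of length }g_C(u).
\]
All lengths are non-negative. Let $\td^*$ be the shortest-path distance in this
graph.

\paragraph{Proof.}
A shortest-path distance is a topology. We first check that $\td^*$ agrees with
the arc lengths. For $q\in C$ we have
$f_C(p)+e(q)+d(q,u)=D(p,q)+d(q,u)\geq d(p,u)$, so
\[
d(p,u)\leq f_C(p)+g_C(u).
\]
Thus an intruder in the interior of a walk can be skipped without making the
walk longer. By~(\ref{eq:lip}) and the definition of $g_C$,
\[
f_C(p)\leq d(p,p')+f_C(p'),\qquad g_C(u)\leq g_C(u')+d(u',u).
\]
With the triangle inequality for $d$, these let us also skip all interior
participants in a walk between the two ends of an arc. So each arc is a shortest
path, and in particular $\td^*$ extends $d$.

The topology $\td^*$ is admissible, because $f_C(p)\geq\alpha(p)$ and
$g_C(u)\geq\min_{q\in C}(\bar\beta(q)+d(q,u))\geq\beta(u)$. For $q\in C$ we have
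$g_C(q)\leq e(q)$, and so
\begin{equation}
\td^*(p,y_C,q)\leq D(p,q)\qquad\text{for all }p\in\Pscr.
\label{eq:attain}
\end{equation}
By~(\ref{eq:lower}) and~(\ref{eq:attain}), $\td^*$ covers every admissible
topology. By Lemma~\ref{lem:move} it is a solution.

It remains to show that fewer intruders do not suffice. Let $\Tscr$ be the
bundle that Lemma~\ref{lem:test} gives for $\td^*$, and suppose it is equivalent
to a bundle over an admissible $\td'$ on $\Pscr\cup\Jscr$. Then $\td'$ covers
$\td^*$. By~(\ref{eq:attain}), each $q$ has an intruder $y\in\Jscr$ with
$\td'(p,y,q)\leq D(p,q)$ for all $p$, and by~(\ref{eq:lower}) equality holds. If
$q$ and $q'$ have the same intruder $y$, then
\[
D(p,q)-D(p,q')=\td'(y,q)-\td'(y,q')
\]
for all $p$, so $q\sim q'$. Hence $|\Jscr|\geq\kappa$, and we have proved the
following.

\begin{theorem}
\label{thm:guard}
For every topology on $n$ participants and every guard, the least number of
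intruders in a solution of the Guarded Completeness Problem, where delays may be
asymmetric, is exactly $\kappa$. Here $\kappa\leq n$ is the number of distinct
columns of the matrix~(\ref{eq:D}) up to additive constants. The topology
$\td^*$ attains this number. Moreover, a single bundle over $\td^*$ has no
equivalent over any admissible topology with fewer than $\kappa$ intruders.
\end{theorem}

For the zero guard, $D=d$. If $d(p,q)-d(p,q')$ is constant, taking $p=q$ and
$p=q'$ gives $-d(q,q')=d(q',q)$, so both delays vanish. The converse follows
from the triangle inequality. In this case $\td^*$ puts one intruder at each
distinct location of a participant, as the solution of~\cite{ntu} does.

\subsection{Completeness Proof for Metric Environments}

The delays of $\td^*$ need not be those of any points in a given environment, so
the located problem requires different placements. A set $Y\subseteq X$ is
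$s$-complete if and only if for every $x\in X$ and $q\in\Pscr$ there is $y\in Y$
with
\begin{equation}
d(p,y,q)\leq s\cdot d(p,x,q)\qquad\text{for all }p\in\Pscr.
\label{eq:serve}
\end{equation}
Sufficiency is Lemma~\ref{lem:move} with $\td'=d/s$, and necessity is
Lemma~\ref{lem:test} with $\Iscr=\{x\}$. When~(\ref{eq:serve}) holds we say that
$y$ \emph{serves} $(x,q)$.

Let $N(n,s)$ be the supremum, over all environments with $n$ participants, of
the least size of an $s$-complete set. We give three placements and then three
lower bounds. In the first two placements, given $x$ and $q$, we let $u$ be a
participant nearest to $x$ and write
\[
a=d(x,u),\qquad b=d(x,q),\qquad R_p=d(p,x,q).
\]
Then $R_p\geq a+b\geq2a$ for every $p\in\Pscr$.

\paragraph{One Intruder per Participant, for Stretch $7/3$.}
For each participant $p$ choose a site $y_p$ nearest to $p$. Fix $x$ and $q$. If
$b\leq2a$ we use $y_q$. Since $d(q,y_q)\leq b$, every $p$ satisfies
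\[
d(p,y_q,q)\leq d(p,q)+2b\leq R_p+\tfrac43(a+b)\leq\tfrac73R_p.
\]
If $b>2a$ we use $y_u$. Since $d(x,y_u)\leq d(x,u)+d(u,y_u)\leq2a$, every $p$
satisfies
\[
d(p,y_u,q)\leq R_p+4a\leq R_p+\tfrac43(a+b)\leq\tfrac73R_p.
\]
Hence $N(n,s)\leq n$ for $s\geq7/3$.

\paragraph{One Intruder per Pair, for Stretch $2$.}
For each unordered pair of participants $p,p'$, possibly equal, choose a site
$y_{pp'}$ that minimises $d(p,y,p')$. Given $x$ and $q$, we use $y=y_{uq}$. Then
$d(u,y,q)\leq a+b$, so every $p$ satisfies
\[
d(p,y,q)\leq d(p,x)+d(x,u)+d(u,y,q)\leq R_p+2a\leq2R_p.
\]
Hence $N(n,s)\leq n(n+1)/2$ for $s\geq2$.

\paragraph{One Intruder per Pattern of Detours, for Stretch $1+\eps$.}
Fix $q$ and $\eps>0$. The detour $h_x(p)=d(p,x,q)-d(p,q)$ lies between $0$ and
$2d(x,q)$. For each vector
$j\in\{0,\ldots,\lceil2/\eps\rceil-1\}^{\Pscr\setminus\{q\}}$, let $X_j$ be the
set of sites $x$ such that
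\[
j_p\,\eps\,d(x,q)\leq h_x(p)\leq(j_p+1)\,\eps\,d(x,q)\qquad
\text{for all }p\neq q.
\]
These sets are closed in $X$, and their union is $X$. In each non-empty $X_j$
choose a site $y$ nearest to $q$. For $x\in X_j$ and $p\neq q$,
\[
h_y(p)\leq(j_p+1)\,\eps\,d(y,q)\leq(j_p+1)\,\eps\,d(x,q)
\leq h_x(p)+\eps\,d(x,q).
\]
So $d(p,y,q)\leq(1+\eps)\,d(p,x,q)$. For $p=q$ this holds because
$d(y,q)\leq d(x,q)$. Doing this for every $q$ gives
$N(n,1+\eps)\leq n\lceil2/\eps\rceil^{n-1}$.

\paragraph{A Linear Lower Bound for Every Stretch.}
Put the participants at distinct points, and let these points be the sites.
Taking $p=q$ and $x$ at the point of $q$ in~(\ref{eq:serve}) forces $y=x$. Hence
$N(n,s)\geq n$.

\paragraph{A Quadratic Lower Bound below Stretch $7/3$.}
The two cases of the first placement meet at $b=2a$. We build an environment
with quadratically many sites at this ratio, none of which can replace another.
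Call the following ten subsets of $\{1,\ldots,6\}$ \emph{blocks}:
\[
123,\quad134,\quad145,\quad156,\quad126,\quad
235,\quad346,\quad245,\quad356,\quad246.
\]
They form the classical $2$-$(6,3,2)$ design, in which each element lies in five
blocks and each pair in two. We need two properties.
\begin{enumerate}
\item[(i)] Any two blocks intersect, since no block is the complement of
another.
\item[(ii)] Every set of four elements contains a block, since $10-5-5+2=2$
blocks avoid the other two elements.
\end{enumerate}
Let $m\geq7$ be prime. Let $W\subseteq\FF_m^6$ be the Reed--Solomon
code~\cite{rs} of all vectors $(f(1),\ldots,f(6))$ with $f$ a polynomial of
degree at most $2$. It is a subspace of dimension $3$, and each of its non-zero
vectors has at least four non-zero coordinates.

The sites are the $m^6$ vectors $x\in\FF_m^6$. There are $11m^3$ participants: a
\emph{sender} $(S,w)$ for each block $S$ and each $w\in\FF_m^S$, and a
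\emph{receiver} for each coset of $W$. Join each site $x$ to the ten senders
$(S,x|_S)$ by edges of length $1$, and to the receiver $x+W$ by an edge of
length $2$. The graph is connected, because vectors that differ in one
coordinate agree on some block. Let $d$ be its shortest-path metric. Two
distinct sites are at distance $2$ if they agree on a block, and at distance at
least $4$ otherwise.

Fix a site $x$, let $q=x+W$, and let $y\neq x$ be another site. Every sender
$p=(S,x|_S)$ has $d(p,x,q)=3$. We show that one of them has $d(p,y,q)\geq7$.
\begin{itemize}
\item Suppose $y\notin x+W$. A path from $y$ to $q$ must pass through another
site, so $d(y,q)\geq4$. Choose $S$ to contain a coordinate where $x$ and $y$
differ. A path from $p$ to $y$ must also pass through another site, so
$d(p,y)\geq3$.
\item Suppose $y\in x+W$, so that $d(y,q)=2$. The vectors $x$ and $y$ differ in
at least four coordinates. By (ii), choose $S$ among these coordinates. Every
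site $z$ adjacent to $p$ differs from $y$ in all coordinates of $S$. By (i), it
agrees with $y$ on no block. Hence $d(z,y)\geq4$, and $d(p,y)\geq5$.
\end{itemize}
For $s<7/3$, therefore, only $x$ serves $(x,q)$. An $s$-complete set must
contain all $m^6$ sites.

Now let $n>7744=11^2\cdot2^6$, and let $m$ be the largest prime not exceeding
$t=(n/11)^{1/3}$. Then $m\geq7$, and $m>t/2$ by Bertrand's postulate. Place the
remaining $n-11m^3$ participants at arbitrary vertices, which only adds
conditions to~(\ref{eq:serve}). We get $N(n,s)\geq m^6\geq n^2/7744$. For
$n\leq7744$ this bound follows from $N(n,s)\geq n$.

\paragraph{An Exponential Lower Bound below Stretch $2$.}
Let $n\geq2$, $1<s<2$ and $k=\lceil1/\log_2s\rceil$. Then $k\geq2$ and
$2^{1/(k-1)}>s$. Fix a participant $q$. The coordinate sums of the vectors in
$\{0,\ldots,k-1\}^{\Pscr\setminus\{q\}}$ take at most $nk$ values, so some set
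$X$ of at least $k^{n-2}/n$ vectors has a common sum. These vectors are the
sites. Put distinct participants at distance $2$, put distinct sites at distance
$2$, and set
\[
d(q,x)=1,\qquad d(p,x)=2^{1+x_p/(k-1)}-1\quad(p\neq q).
\]
Every triangle has one side of length $2$ and two more with lengths in $[1,3]$,
so $d$ is a metric. If $x\neq y$ are sites, their sums are equal, so
$y_p\geq x_p+1$ for some $p\neq q$. For this $p$,
\[
\frac{d(p,y,q)}{d(p,x,q)}=2^{(y_p-x_p)/(k-1)}>s.
\]
Again only $x$ serves $(x,q)$, and all sites are needed. Together, the six
bounds give our second result.

\begin{theorem}
\label{thm:metric}
For $n\geq2$, the worst-case size $N(n,s)$ of a smallest $s$-complete set, over
all metric environments with $n$ participants, satisfies:
\begin{enumerate}
\item $N(n,s)=n$, if $s\geq7/3$;
\item $n^2/7744\leq N(n,s)\leq n(n+1)/2$, if $2\leq s<7/3$;
\item $\dfrac1n\left\lceil\dfrac1{\log_2s}\right\rceil^{n-2}\leq N(n,s)\leq
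n\left\lceil\dfrac2{s-1}\right\rceil^{n-1}$, if $1<s<2$.
\end{enumerate}
In particular, $N(n,s)=2^{\Theta(n)}$ for each fixed $1<s<2$.
\end{theorem}

The environments in the lower bounds have finitely many sites. By
Lemma~\ref{lem:test}, each has a single bundle that needs all of them. So the
lower bounds hold even if the sites may be chosen after the bundle is known.

\subsection{Completeness Proof for Euclidean Environments}

In Euclidean space of fixed dimension $\ell\geq2$, linearly many intruders
suffice for every fixed stretch above $1$. Let $0<\eps\leq1$. The constants in
this subsection depend only on $\ell$.

\paragraph{One Intruder per Cone.}
We use the cone construction of Yao~\cite{yao}. Cover the unit sphere by
$M=O(\eps^{1-\ell})$ closed sets of diameter at most $\eps$. In the plane,
$M=\lceil2\pi/\eps\rceil$ equal arcs suffice. For each participant $q$, these
sets of directions define $M$ closed cones with apex $q$ whose union is
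$\RR^\ell$. In each cone that meets $X$, choose a site nearest to $q$.

Let $x$ be a site in one of these cones, and $y$ the site chosen there. Put
$b=|x-q|$ and $b'=|y-q|\leq b$. The point of the segment from $q$ to $x$ at
distance $b'$ from $q$ is within $\eps b'$ of $y$. Hence
$|x-y|\leq b-b'+\eps b'$, and every $p$ satisfies
\[
d(p,y,q)\leq|p-x|+|x-y|+b'\leq|p-x|+(1+\eps)b\leq(1+\eps)\,d(p,x,q).
\]
The chosen sites thus form a $(1+\eps)$-complete set of size at most $nM$.

\paragraph{A Matching Lower Bound.}
Let $n\geq\ell+1$, and let $e_1,\ldots,e_\ell$ be the standard basis. For
$1\leq i\leq\lfloor n/(\ell+1)\rfloor$, place a participant at $q_i=10\,i\,e_1$
and one at each point $q_i+2e_j$. Place any remaining participants at distance
at least $10$ from all $q_i$. Let $X$ be the set of points at distance at least
$1$ from every participant. It contains the unit sphere around each $q_i$.

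Fix $q=q_i$ and take it as the origin. The set
\[
U=\{x:\ |x|=1,\ x_j\geq1/(2\sqrt\ell)\text{ for all }j\}\subseteq X
\]
has positive surface measure. Suppose that a site $y$ serves $(x,q)$ with
stretch $1+\eps$, where $x\in U$. Taking $p=q$ in~(\ref{eq:serve}) gives
$|y|\leq2$, and $|y|\geq1$ because $y\in X$. Let $z=y/|y|$. Since $z$ lies on
the segment from $q$ to $y$, we have $d(p,z,q)\leq d(p,y,q)$ for every $p$. For
$p=2e_j$ we have $d(p,x,q)\leq4$, so~(\ref{eq:serve}) yields
\[
|2e_j-z|-|2e_j-x|\leq4\eps.
\]
The sum of these two norms is at most $6$. Therefore
\[
4(x_j-z_j)=|2e_j-z|^2-|2e_j-x|^2\leq24\eps.
\]
So $\delta=z-x$ satisfies $\delta_j\geq-6\eps$ for all $j$. Also
$\sum_jx_j\delta_j=x\cdot z-1\leq0$, which gives
\[
x_j\delta_j\leq-\sum_{r\neq j}x_r\delta_r\leq6\eps\sum_rx_r\leq6\eps\sqrt\ell.
\]
Since $x_j\geq1/(2\sqrt\ell)$, we get $\delta_j\leq12\ell\eps$, and hence
$|z-x|\leq12\ell^{3/2}\eps$.

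The points $x\in U$ for which a given $y$ serves $(x,q)$ therefore lie in a
spherical cap of measure $O(\eps^{\ell-1})$. A $(1+\eps)$-complete set must then
have $\Omega(\eps^{1-\ell})$ sites within distance $2$ of $q_i$. The balls of
radius $2$ around the points $q_i$ are disjoint, and there are at least
$n/(2\ell+2)$ of them. The environment does not depend on $\eps$, and a
$1$-complete set is $(1+\eps)$-complete for every $\eps$ by~(\ref{eq:serve}).
This proves our last result.

\begin{theorem}
\label{thm:euclid}
For every $\ell\geq2$ there are constants $C_\ell,c_\ell>0$ such that the
following hold.
\begin{enumerate}
\item For any $n$ participants in $\RR^\ell$, any non-empty closed set of sites
and any $0<\eps\leq1$, there is a $(1+\eps)$-complete set of at most
$C_\ell\,n/\eps^{\ell-1}$ sites. In the plane, $n\lceil2\pi/\eps\rceil$ sites
suffice.
\item For every $n\geq\ell+1$, one can place $n$ participants in $\RR^\ell$ so
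that, when the sites are the points at distance at least $1$ from all of them,
every $(1+\eps)$-complete set with $0<\eps\leq1$ has at least
$c_\ell\,n/\eps^{\ell-1}$ sites. In this environment no finite set is
$1$-complete.
\end{enumerate}
\end{theorem}

\section{Examples}
\label{sec:examples}

\paragraph{A Spurious Attack.}
The verifier of the introduction, with time limit $4$, is the role
\[
(\new~v),\ (+v~\#~\tv=\cur),\ (-\enc(v,\pk(V))~\#~\cur\leq\tv+4).
\]
Suppose that no prover is running and that $\alpha(V)=\beta(V)=3$. The intruder
that~\cite{ntu} places at $V$ completes the session immediately. Over $\td^*$,
the challenge needs at least $D(V,V)\geq6$ time units to reach an intruder and
return, so the session cannot be completed. By Theorem~\ref{thm:guard}, using
$\td^*$ loses no attack that respects the guard.

\paragraph{A Near and a Far Prover.}
Place a verifier and two provers at positions $0$, $1$ and $10$ on a line. Let
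$\alpha=\beta=(4,0,0)$, so that an honest prover is close to the verifier and
intruders are not, as in distance hijacking. Then
$\bar\alpha=\bar\beta=(4,3,0)$ and
\[
D=\begin{pmatrix}8&7&10\\7&6&9\\10&9&0\end{pmatrix}.
\]
The first two columns differ by a constant, and the third is in a class of its
own. Exactly two intruders are needed.

\paragraph{A Secured Area.}
Let $\alpha$ and $\beta$ have the constant value $r$, and suppose that all
delays between participants are at most $2r$. Every entry of $D$ is then $2r$.
One intruder solves the Guarded Completeness Problem, however many participants
there are.

\paragraph{A Floor Plan.}
Let intruders be confined to a closed region of the plane, such as the public
part of a building, and let signals travel in straight lines. By
Theorem~\ref{thm:euclid}, $63$ intruders per participant are complete for an
analysis in which signals are $10\%$ faster. This number does not depend on the
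size or shape of the region.

\section{Related and Future Work}
\label{sec:related}

Nigam \etal~\cite{ntu} is the closest work. The model, the equivalence of
bundles and the unrestricted completeness problem are theirs, and their intruder
builds on that of Basin \etal~\cite{basin}. Lemma~\ref{lem:path} is a variant of
their Lemma~2. Lemma~\ref{lem:move} develops their idea that a single intruder
can assemble the message a participant receives. In their setting this intruder
can always stand at the receiver. They do not treat restricted locations or
determine the optimal number of intruders.

Debant \etal~\cite{ddw} show that, under assumptions on the protocol, mafia
fraud and distance hijacking can each be analysed in one topology with at most
four agents. For distance hijacking, dishonest agents are kept away from the
verifier. Their bound is constant because the question is whether some topology
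admits an attack on one proximity check, so honest agents may be moved. Our
participants stay where the scenario puts them, all of them may have time
constraints, and the whole restricted bundle is preserved. Neither kind of
result implies the other.

Mauw \etal~\cite{mauw} characterise secure distance bounding by the order of
events, without time or location. Gil-Pons \etal~\cite{eve} formalise the
distant-attacker assumption and analyse protocols that rely on it in Tamarin.
These works address particular classes of security requirements. Guards express
an assumption of the same kind, and we use them to count the intruders needed
for arbitrary timed protocols.

Aparicio-S\'anchez \etal~\cite{time,space} analyse protocols in Maude-NPA with
symbolic distances and coordinates, passing the resulting constraints to a
solver. This is an alternative to fixing the intruders' locations beforehand.
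Theorem~\ref{thm:euclid} shows that an exact analysis with forbidden regions
cannot in general rely on a finite set of locations chosen independently of the
protocol.

Chandran \etal~\cite{cgmo} prove that classical position verification is
impossible in the plain model. They place one adversary between each verifier
and the claimed position, and each adversary simulates the prover locally. The
copying in Lemma~\ref{lem:move} is in the same spirit. The choice of a nearest
point in each cone is due to Yao~\cite{yao}, and our placement by patterns of
detours adapts it to general metrics.

Several questions remain. We have not implemented the placements, and their cost
in a verification tool is still to be measured. In Theorem~\ref{thm:metric}, the
constant in the quadratic range and the base of the exponential are not
determined exactly. Our lower bounds use participants with a common clock, and
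protocols that only measure local round trips may need fewer intruders. Finally,
Lemma~\ref{lem:move} relies on intruders being able to duplicate keys and
computations at no cost. We leave intruders with non-transferable keys or
limited computing speed, as well as moving agents, to future work.

\end{document}
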